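# CONSTRUCTING THE PIGNISTIC PROBABILITY FUNCTION WITHOUT THE LINEARITY AXIOM.

Claude

*Autonomous unpublished manuscript*

**Summary:** Smets derived the pignistic probability function by postulating that betting probabilities are linear under the random combination of beliefs. We derive it from a one-sided ordinal requirement: a bet on an atom that is accepted whichever way a coin falls is also accepted before the toss. Numerical requirements are then needed only for the simplest beliefs. We determine how many are needed, and which transformations remain without them.

## 1. Introduction.

### 1.1. Beliefs and bets.

An agent whose beliefs are not additive still needs a probability function in order to maximize expected utility. Smets (1990, theorem 5) showed that a few axioms single out one such function, the **pignistic probability function** BetP. Formally it is the value of Shapley (1953).

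The decisive axiom, defended again in Smets (2005), is linearity. If a coin of bias $\alpha$ selects one of two states of belief, the betting probabilities before the toss must be the $\alpha$-average of those after the toss. Roth (1977) and Ertemel (2026) use the same postulate for cooperative games, under the name of ordinary risk neutrality.

We keep only an ordinal consequence of linearity. Consider a ticket that pays 1 if a given atom is true. *If the agent would buy it at a given price after either outcome of the toss, she must be willing to buy it at that price before the toss.* This is a fragment of the sure-thing principle of Savage (1954). It says nothing about selling the ticket or about bets on several atoms. No continuity is assumed. We prove the following.

1. **Characterization.** This requirement determines BetP, given the ordinary insufficient reason principle, respect for the known bias of the coin, and the irrelevance of an impossible atom (theorem 5). Theorem 3 is the version for a fixed frame with $n\ge3$ atoms. Its hypotheses are immediate consequences of Smets' axioms, so it contains his theorem for normalized beliefs on such frames.

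2. **Classification.** Replace linearity in Smets' system by our requirement and a positivity condition. The solutions are then exactly the normalized semivalues with positive weights (theorem 2).

3. **The amount of linearity needed.** Exactly $n-1$ instances of the linearity equation are needed to single out BetP among these solutions (theorems 3 and 4). When the frame varies, it suffices to test a fair coin against ignorance among $k$ atoms, for all $k$ in a set $E$, if and only if $\sum_{k\in E}1/k=\infty$ (theorem 6).

The closest earlier results are those of Billot, Gilboa, Samet and Schmeidler (2005) and of Hamze Bajgiran and Owhadi (2021). They obtain weighted-average formulas by assuming that the probability *vector* attached to a combination lies on the *segment* joining the vectors attached to its parts. The second paper shows that this amounts to a sure-thing principle for all pairs of acts. Van der Laan and van den Brink (1998) characterize normalized values of games by an averaging axiom with prescribed weights.

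Our requirement confines the vector only to a simplex, in general of full dimension, and by itself it does not imply the segment property (§8, example 1). The main step, theorem 1, recovers that property by using the fact that probability functions are left unchanged.

Linearity has also been removed from Shapley's theorem by Young (1985) and by Basteck and Huettner (2023). Their axioms concern marginal contributions and manipulations by coalitions. They are of a different kind from ours, and do not involve combined bets.

### 1.2. The propositional space.

The atoms of the algebra are numbered $N=\{1,\dots,n\}$, and propositions are identified with subsets of $N$. Unless stated otherwise, $n\ge3$.

A vector $x\in\mathbb R^n$ is identified with the additive set function $x(A)=\sum_{i\in A}x_i$. The inequalities $x\ge0$ and $x>0$ refer to every coordinate. The unit vectors are $e_i$, the indicator vector of $A$ is $1_A$, and $\Delta$ is the set of probability functions. For $x\ge0$, $x\ne0$, we write $\langle x\rangle=x/x(N)\in\Delta$.

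## 2. The credibility function.

A **credibility function** is a map $v:2^N\to[0,1]$ that is monotone for inclusion, with $v(\emptyset)=0$ and $v(N)=1$. Thus we work under the closed-world assumption. The set of all credibility functions is $\mathcal C$.

For $A\neq\emptyset$, let $u_A(B)=1$ if $A\subseteq B$, and $u_A(B)=0$ otherwise. This describes an agent who knows that $A$ is true and nothing more. Note that $u_{\{i\}}=e_i$. The $u_A$ form a basis of the set functions that vanish at $\emptyset$. The coefficients in $v=\sum_A m(A)u_A$ are the Moebius transform of $v$. The **belief functions** form the convex hull $\mathcal B$ of the $u_A$.

The pignistic probability function has the two classical expressions (Shapley 1953)

$$\mathrm{BetP}_i(v)=\sum_{A\ni i}\frac{m(A)}{|A|}=\sum_{B\not\ni i}\frac{v(B\cup\{i\})-v(B)}{n\binom{n-1}{|B|}}.\tag{1}$$

Together they show that $\mathrm{BetP}(v)\in\Delta$ for every $v\in\mathcal C$.

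A **model** is a convex set $\mathcal M$ with $\Delta\subseteq\mathcal M\subseteq\mathcal C$. Examples are $\mathcal B$, the lower probabilities, and $\mathcal C$. A **transformation** is any map $\Gamma:\mathcal M\to\Delta$. This definition incorporates Smets' axioms P1 and Q1. His other axioms on $\Gamma$, apart from linearity, are the following.

**Axiom P3: anonymity.** $\Gamma$ commutes with permutations of the atoms, whenever both credibility functions involved belong to $\mathcal M$.

**Axiom Q2: false event.** If $v(B\cup\{i\})=v(B)$ for all $B$, then $\Gamma_i(v)=0$.

**Axiom Q3: probabilities are preserved.** $\Gamma(p)=p$ for $p\in\Delta$.

Axioms P3 and Q2 imply the next one.

**Axiom I: insufficient reason.** $\Gamma(u_A)=1_A/|A|$ whenever $u_A\in\mathcal M$.

## 3. $\alpha$-combined credibility spaces.

A coin selects the credibility function $v$ with chance $\alpha\in(0,1)$, and $v'$ otherwise. As in Smets (1990), the credibility function before the toss is

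$$\alpha v+(1-\alpha)v'.\tag{2}$$

Since we are giving up the linearity of $\Gamma$, we check that (2) does not depend on it. Smets' axiom C1 says that the combined credibility of $A$ is $F(v(A),v'(A))$ for some function $F$. His argument also uses the premise that two probability functions combine into the probability function given by the law of total probability. Every pair $(x,y)\in[0,1]^2$ occurs as $(p(A),p'(A))$ with $p,p'\in\Delta$. So these two premises alone give $F(x,y)=\alpha x+(1-\alpha)y$.

Linearity can now be written as follows. It is **not** assumed below.

**Axiom P2: linearity.** $\Gamma(\alpha v+(1-\alpha)v')=\alpha\Gamma(v)+(1-\alpha)\Gamma(v')$.

## 4. The sure-thing axiom.

The next two axioms refer to all $v,v'\in\mathcal M$, $\alpha\in(0,1)$ and $i\in N$. Both follow from P2.

**Axiom S1: sure thing.**
$$\Gamma_i(\alpha v+(1-\alpha)v')\ge\min\{\Gamma_i(v),\Gamma_i(v')\}.$$

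**Axiom S2: positivity.** If $\Gamma_i(v)>0$, then $\Gamma_i(\alpha v+(1-\alpha)v')>0$.

Axiom S1 is the requirement of §1.1: each $\Gamma_i$ is quasi-concave. Axiom S2 says that a ticket that is worth something after one outcome of the toss is worth something before it. It is used only where stated.

Let $\mathcal M^*=\{sv:s>0,\ v\in\mathcal M\}$, and extend $\Gamma$ by $\Gamma(sv)=\Gamma(v)$. The cone $\mathcal M^*$ is closed under addition and contains every nonzero vector $x\ge0$. Axiom Q3 becomes $\Gamma(x)=\langle x\rangle$, and S1 becomes

$$\Gamma_i(v+v')\ge\min\{\Gamma_i(v),\Gamma_i(v')\}.\tag{3}$$

Two probability vectors with $p\ge q$ are equal. Hence (3) gives

$$\Gamma(v)=\Gamma(v')=p\ \Longrightarrow\ \Gamma(v+v')=p.\tag{4}$$

Call $v\in\mathcal M^*$ **responsive** if the map $x\mapsto\Gamma(v+x)$, defined for $x\ge0$, is not constant and none of its coordinates is identically zero. Under Q3 and S2 the second condition is automatic.

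We first describe that map. The last part of the next proof is the Pexider argument familiar from linear opinion pooling (Aczél and Wagner 1980, McConway 1981).

**Lemma 1.** Let $s>0$ and $X_s=\{x>0:x(N)=s\}$. Suppose $g:X_s\to\Delta$ satisfies $g_i(x)\ge g_i(y)$ whenever $x_i>y_i$. Then $g(x)=ax+b$ for a number $a\ge0$ and a vector $b\ge0$.

**Proof.** For $0<t<s$ put
$$\gamma_i^-(t)=\sup\{g_i(y):y_i<t\},\qquad \gamma_i^+(t)=\inf\{g_i(y):y_i>t\}.$$
Then $\gamma_i^-(x_i)\le g_i(x)\le\gamma_i^+(x_i)$, and $\gamma_i^+(t)\le\gamma_i^-(t')$ for $t<t'$. So the set $D_i=\{t:\gamma_i^-(t)<\gamma_i^+(t)\}$ is countable.

If $x_i\notin D_i$, then $g_i$ is continuous at $x$. Indeed, there are $y,y'$ with $y_i<x_i<y'_i$ and $g_i(y')-g_i(y)$ arbitrarily small, and $g_i$ lies between these two values near $x$.

Fix $i$ and $t$. The set $\{x\in X_s:x_i=t\}$ has dimension $n-2\ge1$, and each $x_j$ with $j\ne i$ is a nonconstant affine function on it. It therefore contains a point $x$ with $x_j\notin D_j$ for all $j\neq i$. At this point $g_i=1-\sum_{j\ne i}g_j$ is continuous. Approaching $x$ with $y_i<t$ and with $y_i>t$ gives $\gamma_i^+(t)\le g_i(x)\le\gamma_i^-(t)$. Thus $D_i$ is empty, and $g_i(x)=\gamma_i(x_i)$ with $\gamma_i$ continuous and nondecreasing.

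Let $i\ne j$, and let $t,t',h>0$ satisfy $t+t'+h<s$. Compare two points of $X_s$ whose coordinates $i,j$ are $(t+h,t')$ and $(t,t'+h)$, and whose other coordinates agree. Since $g$ sums to one,
$$\gamma_i(t+h)-\gamma_i(t)=\gamma_j(t'+h)-\gamma_j(t').$$
If $t+2h<s$, apply this at $t$ and at $t+h$ with the same small $t'$. We get $\gamma_i(t)+\gamma_i(t+2h)=2\gamma_i(t+h)$. By continuity $\gamma_i$ is affine. The displayed equation shows that all the $\gamma_i$ have the same slope $a\ge0$. Finally, $b_i=\lim_{t\downarrow0}\gamma_i(t)\ge0$. QED

**Lemma 2.** Assume Q3 and S1, and let $v$ be responsive. There is $\beta\in\mathbb R^n$ such that $\Gamma(v+x)=\langle x+\beta\rangle$ whenever all coordinates of $x$ are large enough.

**Proof.** For each $i$ choose $x^i\ge0$ with $\Gamma_i(v+x^i)>0$. Put $x^0=\sum_ix^i$, and $g(x)=\Gamma(v+x^0+x)$ for $x>0$. Since $v+x^0+x$ is the sum of $v+x^i$ and a positive vector, (3) gives $g(x)>0$. By Q3 and (4),

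$$g(x+t\,g(x))=g(x)\qquad(t\ge0).\tag{5}$$

Let $x,y\in X_s$ with $x_i>y_i$, and put $r=g(x)$. Since $r>0$, the vector $z=x-y+tr$ is positive for large $t$. It satisfies $z(N)=t$ and $\langle z\rangle_i>r_i$. As $x+tr=y+z$, (5) and (3) give
$$r_i=g_i(y+z)\ge\min\{g_i(y),\langle z\rangle_i\}.$$
Hence $g_i(x)\ge g_i(y)$. By lemma 1, $g(x)=a_sx+b_s$ on each $X_s$.

Write $a=a_1$ and $b=b_1$. For $s\ge1$ and $x\in X_1$, equation (5) with $t=s-1$ reads
$$a_s\big[(1+(s-1)a)x+(s-1)b\big]+b_s=ax+b.$$
Therefore $a_s=a/(1+(s-1)a)$ and $b_s=b/(1+(s-1)a)$. It follows that
$$g(x)=\langle ax+b\rangle\qquad\text{for all }x>0\text{ with }x(N)\ge1.$$

Suppose $a=0$, so that $b\in\Delta$. Take $y\ge0$ and a positive $p\in\Delta$. For large $t$,
$$b_i=\Gamma_i(v+y+tp)\ge\min\{\Gamma_i(v+y),p_i\}.$$
Letting $p_i\to1$, separately for each $i$, gives $b\ge\Gamma(v+y)$. So $\Gamma(v+y)=b$ for all $y\geq 0$, contrary to responsiveness. Thus $a>0$, and we take $\beta=b/a-x^0$. QED

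Lemma 2 concerns only beliefs to which a large additive part has been added. The next theorem passes from these to the whole model.

**Theorem 1.** Assume Q3 and S1. Let $V$ be the linear span of $\mathcal M$, and suppose that $V$ is spanned by $\mathbb R^n$ and the responsive elements. Then there is a linear map $L:V\to\mathbb R^n$, equal to the identity on $\mathbb R^n$, with the following properties for all $v\in\mathcal M^*$. Write $\ell(v)=\sum_iL_i(v)$.

(a) If $\Gamma_i(v)>0$, then $L_i(v)\ge0$ and $L_i(v)\ge\ell(v)\Gamma_i(v)$.

(b) If $L(v)\ge0$, then $L(v)=\ell(v)\Gamma(v)$.

(c) If S2 also holds, then $L(v)\ge0$, $L(v)\ne0$ and $\Gamma(v)=\langle L(v)\rangle$. No other linear map equal to the identity on $\mathbb R^n$ represents $\Gamma$ in this way.

**Proof.** Choose a basis $e_1,\dots,e_n,v_1,\dots,v_d$ of $V$ with each $v_k$ responsive. If $d=0$, then $\mathcal M=\Delta$ and the result is Q3. Otherwise define $L(e_i)=e_i$ and $L(v_k)=\beta_k$, the vector given by lemma 2.

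Let $U$ be the set of $y\in V$ whose coordinates $\lambda_1,\dots,\lambda_d$ on $v_1,\dots,v_d$ are all positive. For $y\in U$ and $z\in\mathbb R^n$,
$$y-L(y)+z=\sum_{k=1}^d\lambda_k\Big(v_k+\frac{z}{d\lambda_k}-\beta_k\Big).$$
If all coordinates of $z$ are large enough, each term belongs to $\mathcal M^*$ and, by lemma 2, has image $\langle z\rangle$. For such $z$, (4) gives

$$y-L(y)+z\in\mathcal M^*,\qquad\Gamma(y-L(y)+z)=\langle z\rangle.\tag{6}$$

(a) Let $0<t<\Gamma_i(v)$, and choose a positive $p\in\Delta$ with $p_i=t$. Choose $y\in U$ with $y+v\in U$. For large $s$ put $z=sp-L(v)$. Then
$$v+\big(y-L(y)+z\big)=(y+v)-L(y+v)+sp.$$
Applying (3) and (6) gives $t\ge\min\{\Gamma_i(v),\langle z\rangle_i\}$, so $\langle z\rangle_i\le t$. This says that $st-L_i(v)\le t(s-\ell(v))$, that is, $L_i(v)\ge t\,\ell(v)$. Letting $t\downarrow0$ and $t\uparrow\Gamma_i(v)$ gives the two inequalities.

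(b) If $L(v)\ge0$, then $L_i(v)\ge\ell(v)\Gamma_i(v)$ holds also when $\Gamma_i(v)=0$. Both sides sum over $i$ to $\ell(v)$, so all these inequalities are equalities.

(c) By Q3 and S2, $\Gamma(v+x)>0$ for every $x>0$. By (a), $L(v)+x\ge0$ for every $x>0$, and hence $L(v)\ge0$. Applying (b) to $v$ and to $v+e_j$ gives

$$\Gamma(v+e_j)=\frac{\ell(v)\Gamma(v)+e_j}{\ell(v)+1}.\tag{7}$$

Choose $i$ with $\Gamma_i(v)>0$, and $j\ne i$. By S2 the $i$-th coordinate of (7) is positive, so $\ell(v)>0$. Any linear map that represents $\Gamma$ as stated satisfies (7), whose $i$-th coordinate determines $\ell(v)$, and hence $L(v)$. QED

Conversely, suppose $\Gamma=\langle L\rangle$, where $L$ is linear and is nonnegative and nowhere zero on $\mathcal M$. Then

$$\Gamma(\alpha v+(1-\alpha)v')=\lambda\Gamma(v)+(1-\lambda)\Gamma(v'),\qquad \lambda=\frac{\alpha\ell(v)}{\alpha\ell(v)+(1-\alpha)\ell(v')}.\tag{8}$$

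In particular S1 and S2 hold. So the only possible departure from linearity is a distortion of the bias of the coin. It disappears when the agent bets on a fair coin at even odds, and no anonymity is needed for this.

**Corollary.** Assume Q3, S1 and S2. Let $\mathcal M_0\subseteq\mathcal M$ be convex, and let $j$ be an atom such that $\Gamma_j(v)=0$ and $\Gamma_j(\frac12v+\frac12e_j)=\frac12$ for all $v\in\mathcal M_0$. Then P2 holds on $\mathcal M_0$.

**Proof.** Every $v\in\mathcal M_0$ is responsive, so theorem 1(c) applies to the convex hull of $\mathcal M_0\cup\Delta$. The $j$-th coordinate of (7) gives $\ell=1$ on $\mathcal M_0$. QED

## 5. The transformations that remain without linearity.

For $w=(w_0,\dots,w_{n-1})$ put
$$\psi^w_i(v)=\sum_{B\not\ni i}w_{|B|}\big(v(B\cup\{i\})-v(B)\big).$$
Call $w$ **normalized** if $\sum_r\binom{n-1}{r}w_r=1$. The maps $\psi^w$ with normalized $w\ge0$ are the semivalues of Dubey, Neyman and Weber (1981).

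**Theorem 2.**

(a) A transformation on $\mathcal C$ satisfies P3, Q2, Q3, S1 and S2 if and only if $\Gamma=\langle\psi^w\rangle$ for a normalized $w>0$. The vector $w$ is unique.

(b) A transformation on $\mathcal B$ satisfies these five axioms, and is non-uniform at some combination of $u_N$ with a probability function, if and only if
$$\Gamma(v)=\Big\langle\sum_A c_{|A|}\,m(A)\,\frac{1_A}{|A|}\Big\rangle$$
with $c_1=1$ and $c_2,\dots,c_n>0$. The numbers $c_k$ are unique.

**Proof.** Assume the axioms, so that axiom I holds. We show that $u_A$ is responsive when $k=|A|\ge2$. By S2, only nonconstancy needs proof.

In case (b), nonconstancy is assumed for $A=N$. For $A\ne N$ it follows from $\Gamma_j(u_A)=0<\Gamma_j(u_A+e_j)$, where $j\notin A$.

In case (a), let $v'=1_A-u_A$. Then $v'(B)=\min\{|A\cap B|,k-1\}$, so $v'\in\mathcal C^*$. Axioms P3 and Q2 give $\Gamma(v')=1_A/k$. For distinct $i,j\in A$, (3) gives
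$$\frac1{k+1}=\Gamma_i(1_A+e_j)\ge\min\Big\{\Gamma_i(u_A+e_j),\frac1k\Big\}.$$
Hence $\Gamma_i(u_A+e_j)<\Gamma_i(u_A)$.

In both cases theorem 1(c) now gives $\Gamma=\langle L\rangle$ for a unique $L$, and $L(u_A)=c_A1_A/|A|$ with $c_A>0$. By P3 and the uniqueness of $L$, the number $c_A$ depends only on $|A|$. Also $c_1=1$. This is the formula in (b).

For (a), note that
$$\psi^w(u_A)=\Big(\sum_{r=k-1}^{n-1}\binom{n-k}{r-k+1}w_r\Big)1_A\qquad(k=|A|).$$
Equating the bracket to $c_k/k$ for $k=1,\dots,n$ gives a triangular system with unit diagonal. So $L=\psi^w$ for a unique real vector $w$, and the equation for $k=1$ says that $w$ is normalized. For $0\le r\le n-1$, let $v\in\mathcal C$ equal 1 on the sets with more than $r$ atoms and 0 on the others. Every coordinate of $L(v)$ is $\binom{n-1}{r}w_r$. Hence $w_r>0$ by theorem 1(c).

Conversely, the linear maps in (a) and (b) are nonnegative and nowhere zero on their models, so (8) gives S1 and S2. Axioms P3, Q2 and Q3 can be read off the formulas. In (b), $\Gamma(u_N+e_1)$ is not uniform. QED

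Constant weights in (a) give the normalized Banzhaf value. In (b), $c_k=1$ gives BetP, and $c_k=k$ gives the plausibility transformation (Voorbraak 1989, Cobb and Shenoy 2006). The extra condition in (b) is needed: it excludes, for instance, the rule that is uniform when $m(N)>0$ and equals BetP otherwise.

## 6. The pignistic probability function.

Suppose that after heads the agent knows only that $A$ is true, and after tails she knows that an atom $j\notin A$ is true. A bet on $j$ is then a bet on tails.

**Axiom K: known chance.** For all nonempty $A$, all $j\notin A$ and all $\alpha\in(0,1)$,
$$\Gamma_j(\alpha u_A+(1-\alpha)e_j)=1-\alpha.$$

**Axiom K$_k$: one fair coin.** The equation in axiom K holds for $\alpha=\frac12$, for one set $A$ with $k$ atoms and one $j\notin A$.

On a fixed frame no atom lies outside $N$, so total ignorance needs an equation of its own. It will not be needed in §7.

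**Axiom K$^*$: total ignorance.** $\Gamma_1(\frac12u_N+\frac12e_1)=\frac1{2n}+\frac12$.

Given axiom I, each of these equations is one coordinate of one instance of P2.

**Theorem 3.** Let $\Gamma$ be a transformation on a model $\mathcal M\supseteq\mathcal B$. The following are equivalent:

(i) $\Gamma=\mathrm{BetP}$;

(ii) $\Gamma$ satisfies S1, I, K and K$^*$;

(iii) $\Gamma$ satisfies P3, Q2, Q3, S1, S2 and the $n-1$ equations K$_2,\dots,$ K$_{n-1}$, K$^*$.

**Proof.** By (1), statement (i) implies (ii) and (iii). Assume (ii).

*Step 1: Q3 holds.* Let $p\in\Delta$. If $0<p_j<1$, then $p$ is a convex combination of the vectors $(1-p_j)e_i+p_je_j$ with $i\ne j$. Axioms K and S1 give $\Gamma_j(p)\ge p_j$. This inequality is trivial if $p_j=0$, and follows from I if $p_j=1$. Hence $\Gamma(p)=p$.

*Step 2: the form of $L(u_A)$.* Each $u_A$ is responsive, by I and K if $A\ne N$, and by I and K$^*$ if $A=N$. So theorem 1 provides a linear map $L$.

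For $i\in A$, part (a) of that theorem gives $L_i(u_A)\ge0$. For $j\notin A$ and $\varepsilon>0$, axiom K gives $\Gamma_j(u_A+\varepsilon e_j)>0$, so $L_j(u_A)+\varepsilon\ge0$. Thus $L(u_A)\ge0$. With $c_A=\ell(u_A)\ge0$, part (b) gives

$$L(u_A)=c_A\frac{1_A}{|A|},\qquad\Gamma(u_A+e_j)=\frac{c_A1_A/|A|+e_j}{c_A+1}\quad(j\in N).\tag{9}$$

*Step 3: the coefficients.* For $A\ne N$, axiom K with $\alpha=\frac12$ gives $1/(c_A+1)=\frac12$. For $A=N$, axiom K$^*$ gives $(c_N/n+1)/(c_N+1)=(n+1)/(2n)$. In both cases $c_A=1$. So $L$ and BetP agree on a spanning set, and therefore everywhere. For each $v\in\mathcal M$ we now have $L(v)\in\Delta$, and theorem 1(b) gives $\Gamma(v)=\mathrm{BetP}(v)$.

Finally assume (iii). Then I holds, and by P3 the equation in K holds at $\alpha=\frac12$ for all $A$ and $j\notin A$. (For $|A|=1$ it follows from Q3.) Together with K$^*$, this makes every $u_A$ responsive. Theorem 1(c) gives (9), and step 3 applies. QED

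The number of equations in (iii) cannot be reduced, even if they are chosen differently and imposed on all atoms at once.

**Theorem 4.** Let $\mathcal M\supseteq\mathcal B$ be a model, and choose any $n-2$ triples $(v,v',\alpha)$ with $v,v'\in\mathcal M$ and $0<\alpha<1$. Some transformation other than BetP satisfies P3, Q2, Q3, S1 and S2, and also satisfies P2 at every chosen triple.

**Proof.** Require that $w$ be normalized, and that $\sum_i\psi^w_i(v)=\sum_i\psi_i^w(v')$ for each triple. These are $n-1$ linear equations in $n$ unknowns. The weights in (1) are a positive solution, so there is another positive solution $w$.

The transformation $\langle\psi^w\rangle$ satisfies the five axioms by theorem 2, and the chosen instances of P2 by (8). The linear map $\psi^w$ differs from BetP on some $u_A$. By the uniqueness in theorem 2(b), $\langle\psi^w\rangle$ differs from BetP on $\mathcal B$. QED

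## 7. Varying frames.

Now suppose that a model $\mathcal M_n$ and a transformation $\Gamma^n$ are given for every $n\ge1$. For $v$ on $n$ atoms, define $v^+$ on $n+1$ atoms by $v^+(B)=v(B\setminus\{n+1\})$. We assume that $\mathcal M_n$ contains the belief functions, and that $v^+\in\mathcal M_{n+1}$ whenever $v\in\mathcal M_n$. A family satisfies one of the axioms P3, Q2, Q3, S1, S2, I, K if each of its members does.

**Axiom F: impossible atom.** $\Gamma^{n+1}(v^+)=(\Gamma^n(v),0)$.

**Theorem 5.** A family $(\Gamma^n)$ satisfies S1, I, K and F if and only if $\Gamma^n=\mathrm{BetP}$ for every $n$.

**Proof.** BetP satisfies the axioms by (1). For the converse, the case $n=1$ is trivial, so let $n\ge2$.

Restrict $\Gamma^{n+1}$ to the convex hull of $e_{n+1}$ and $\{v^+:v\in\mathcal M_n\}$. This is a model on at least three atoms. It contains the functions $u_A$ with $A\subseteq\{1,\dots,n\}$, which together with $e_{n+1}$ form a basis of its span. None of these sets is the whole frame. So steps 1 to 3 of the proof of theorem 3 apply to this basis without K$^*$. They give $\Gamma^{n+1}(v^+)=\mathrm{BetP}(v^+)=(\mathrm{BetP}(v),0)$, and F concludes the proof. QED

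We finally ask which of the equations K$_k$ are needed when S2 is available. For a family, K$_k$ is imposed on the frame with $k+1$ atoms. Two classical results are used.

*Hausdorff's theorem* (Feller 1971, §VII.3). Given a sequence with $a_0=1$, put $d(r,0)=a_r$ and $d(r,h+1)=d(r,h)-d(r+1,h)$. If every $d(r,h)$ is nonnegative, then $a_r=\int t^r\,d\mu$ for a unique probability measure $\mu$ on $[0,1]$.

*The Müntz–Szász theorem* (Rudin 1987, theorem 15.26). Let $\Lambda$ be a set of positive integers. The functions $1$ and $t^\lambda$, $\lambda\in\Lambda$, span a dense subspace of $C[0,1]$ if and only if $\sum_{\lambda\in\Lambda}1/\lambda=\infty$.

The passage from consistent weights to a measure in the next proof follows Dubey, Neyman and Weber (1981), who assume linearity.

**Theorem 6.** Let each $\mathcal M_n$ consist of all credibility functions.

(a) A family satisfies P3, Q2, Q3, S1, S2 and F if and only if $\Gamma^n=\langle\psi^{w^n}\rangle$ for all $n$, with
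$$w^n_r=\int_0^1t^r(1-t)^{n-1-r}\,d\mu(t),$$
where $\mu$ is a probability measure on $[0,1]$ with $\mu((0,1))>0$. The measure is unique, and BetP corresponds to Lebesgue measure.

(b) Let $E\subseteq\{2,3,\dots\}$. These six axioms and the equations K$_k$, $k\in E$, characterize BetP if and only if $\sum_{k\in E}1/k=\infty$.

**Proof.** (a) Theorem 2 gives a normalized $w^n>0$ for each $n\ge3$. The first $n$ coordinates of $\psi^{w^{n+1}}(v^+)$ form the semivalue of $v$ with weights $w^{n+1}_r+w^{n+1}_{r+1}$. These weights are normalized, by Pascal's rule. Axiom F and uniqueness give

$$w^n_r=w^{n+1}_r+w^{n+1}_{r+1}.\tag{10}$$

Define $w^2$ and $w^1$ by (10). By F they represent $\Gamma^2$ and $\Gamma^1$.

The positive numbers $d(r,h)=w^{r+h+1}_r$ satisfy the recursion in Hausdorff's theorem, and $d(0,0)=1$. Hence $d(r,0)=\int t^r\,d\mu$ for a unique $\mu$, and induction on $h$ gives the stated formula. Since $d(1,1)>0$, we have $\mu((0,1))>0$.

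Conversely, such a measure gives positive normalized weights that satisfy (10), so all the axioms hold. For Lebesgue measure the beta integral gives the weights in (1).

(b) For $|A|=k$ we have $\psi^{w^n}(u_A)=w^k_{k-1}1_A$. This is clear for $n=k$, and follows for larger $n$ from (10) and symmetry. By (9), K$_k$ is therefore equivalent to
$$\int_0^1 t^{k-1}\,d\mu=\frac1k.$$
If $\sum_{k\in E}1/k=\infty$, then $\mu$ and Lebesgue measure agree on a dense subspace of $C[0,1]$, so they are equal.

If the sum is finite, the Hahn–Banach and Riesz theorems give a nonzero finite signed measure $\nu$ on $[0,1]$ that annihilates $1$ and all $t^k$ with $k\in E\cup\{1\}$. Let $f(t)=\nu((t,1])$, a bounded function. By Fubini's theorem,
$$k\int_0^1t^{k-1}f(t)\,dt=\int t^k\,d\nu\qquad(k\ge1).$$
The function $f$ is not zero almost everywhere, since otherwise all moments of $\nu$ would vanish. For small $\varepsilon>0$, the measure $d\mu=(1+\varepsilon f)\,dt$ is thus a probability measure different from Lebesgue measure. The corresponding family satisfies K$_k$ for every $k\in E$. QED

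For example, fair coins tested against ignorance among a prime number of atoms determine BetP. Tests against a square number of atoms do not.

## 8. The role of the hypotheses.

**Example 1: without Q3, the axioms do not give the segment property.** Let $b=\mathrm{BetP}(v)$ and $\Gamma_i(v)=b_i^2/\sum_jb_j^2$. The condition $\Gamma_i\ge t$ reads
$$\sqrt{1-t}\;b_i\ge\sqrt t\,\Big(\sum_{j\ne i}b_j^2\Big)^{1/2},$$
which defines a convex set. So S1 holds, as do S2, P3 and Q2. For $n=3$, this transformation fixes $(\frac12,\frac12,0)$ and $(0,\frac12,\frac12)$, but sends their midpoint to $(\frac16,\frac23,\frac16)$.

**Example 2: S1 cannot be weakened to (4) in theorem 3.** Put
$$U_A(p)=2\log\sum_{i\in A}\sqrt{p_i}\quad(A\ne N),\qquad U_N(p)=\frac1n\sum_i\log p_i.$$
For $v\in\mathcal B$, let $\Gamma(v)$ maximize $\sum_{m(A)>0}m(A)U_A(p)$ over $\Delta$. The support of a maximizer is the union of the sets with $m(A)>0$, because the objective increases in exactly those coordinates, with infinite slope at zero. It is strictly concave in those coordinates, so the maximizer is unique.

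A common maximizer of two objectives maximizes their sum, which gives (4). The description of the support gives S2 and Q2, and P3 is clear. For $q\in\Delta$, the function $\sum_i q_i\log p_i$ is maximal at $p=q$, which gives Q3 and K$^*$. In axiom K the maximizer is constant on $A$, and the objective reduces to $\alpha\log(1-p_j)+(1-\alpha)\log p_j$ plus a constant. So K holds.

For $v=\frac12u_{\{1,2\}}+\frac12e_1$, however, the objective is $\log(\sqrt{p_1}+\sqrt{1-p_1})+\frac12\log p_1$. Its derivative at $\mathrm{BetP}_1(v)=\frac34$ is positive, so $\Gamma\ne\mathrm{BetP}$.

**Example 3: S2 cannot be dropped from theorem 3(iii).** Let $\delta=1/n$. Define a linear map by $L(u_A)=1_A/|A|$ for $|A|\ne2$, and
$$L(u_A)=\frac{1-\delta}2\,1_A-\delta\,1_{N\setminus A}\qquad(|A|=2).$$
Its coordinate sum is positive on $\mathcal B$. So we may define $\Gamma=\langle\max(L,0)\rangle$ on $\mathcal B$, the maximum being taken in each coordinate. For $t>0$, the condition $\Gamma_i\ge t$ reads $(1-t)L_i\ge t\sum_{j\ne i}\max(L_j,0)$, which defines a convex set. So S1 holds. Axioms P3, Q2, Q3, K$_k$ and K$^*$ follow by substitution. But $\Gamma_3(u_{\{1,2\}}+\delta e_3)=0$, so $\Gamma\neq\mathrm{BetP}$. The same example shows that K cannot be restricted to fair coins in theorem 3(ii).

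**Example 4: theorem 3 fails for $n=2$.** Put $a=v(\{1\})$, $b=1-v(\{2\})$ and $\theta(t)=\frac1{20}\sin4\pi t$. Let $\Gamma_1(v)$ be the solution $t\in[0,1]$ of
$$t-\theta(t)(b-a)=\frac{a+b}2.$$
The left side increases strictly from 0 to 1, so the solution is unique. For fixed $t$, the conditions $\Gamma_1\ge t$ and $\Gamma_1\le t$ are affine inequalities in $v$, which gives S1. The values 0 and 1 are taken exactly at $e_2$ and $e_1$, which gives S2 and Q2. The identity $\theta(1-t)=-\theta(t)$ gives P3, the case $a=b$ gives Q3 and K, and $\theta(\frac34)=0$ gives K$^*$. Yet $\Gamma\ne\mathrm{BetP}$ at $a=\frac14$, $b=1$.

## 9. Conclusions.

The justification of the pignistic probability function by combined bets does not need linearity as a postulate. Suppose an agent keeps the bets on atoms that she would accept after either outcome of a toss, bets on the coin at its known bias, and disregards impossible atoms. If she follows the ordinary insufficient reason principle, she must follow the generalized one.

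Theorem 2 also locates the disagreement between the pignistic and the plausibility transformations. Both satisfy the same ordinal axioms. They differ in the odds they offer on a fair coin whose two outcomes lead to different degrees of ignorance.

The results concern finite frames and normalized credibility functions. The open-world case $v(N)<1$, in which (1) does not sum to one, has not been treated.
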